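# Optimal Treewidth Exponents for Counting in Abstract Argumentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Fichte, Hecher, and Meier showed that the projected extensions of an argumentation framework can be counted in time double or triple exponential in its treewidth $k$. We improve their runtimes for all six semantics they consider, and prove the new exponents optimal up to a constant factor unless FPT = W[SAT].

Let $b=3$ for stable and stage semantics, $b=4$ for admissible, preferred, and semi-stable semantics, and $b=5$ for complete semantics. Up to polynomial factors, projected counting takes time $2^{O(b^k/\sqrt k)}$ for stable, admissible, and complete semantics, and time $2^{2^{O(b^k/\sqrt k)}}$ for the other three. For those three, counting without projection and skeptical reasoning take time $2^{O(b^k/\sqrt k)}$. Unless FPT = W[SAT], none of these $O$'s can be replaced by an effective $o$. The lower bounds do not require the exponential time hypothesis.

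## 1 Introduction

An abstract argumentation framework [10] is a directed graph whose vertices are arguments and whose edges are attacks. A semantics selects the jointly acceptable sets of arguments, called extensions. Counting the extensions that contain a given argument measures how well that argument is supported. When only some arguments matter, one counts the distinct restrictions of these extensions to them. This is projected counting.

Fichte, Hecher, and Meier [16] studied both problems on frameworks of treewidth $k$. For projected counting they state a parameter dependence of $2^{2^{4k}}$ under stable, admissible, and complete semantics, and of $2^{2^{2^{4k}}}$ under preferred, semi-stable, and stage semantics. Assuming the exponential time hypothesis (ETH) or a variant of it, they exclude towers of the same height with $o(k)$ on top.

This fixes the height of each tower but not its top: it does not distinguish $2^{1.01^k}$ from $2^{16^k}$. Moreover, recent preprints announce that ETH is false [3, 26], which would leave lower bounds based on it without content. We address both points. We prove the following.

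- We give algorithms with the runtimes in the table below (Theorems 8 and 9).
- Unless FPT = W[SAT], no $O$ in the table can be replaced by an effective $o$. Unless FPT = W[1], this remains true for pathwidth (Theorem 14).
- As a by-product, credulous counting for preferred semantics is $\#\cdot\mathrm{coNP}$-complete under subtractive reductions (Theorem 3). The conference version of [16] asks about this hardness.

| Semantics | $b$ | Credulous counting, skeptical reasoning | Projected credulous counting |
|---|---|---|---|
| stable | 3 | single exponential [12, 16] | $2^{O(3^k/\sqrt k)}$ |
| admissible | 4 | single exponential [12, 16] | $2^{O(4^k/\sqrt k)}$ |
| complete | 5 | single exponential [12, 16] | $2^{O(5^k/\sqrt k)}$ |
| stage | 3 | $2^{O(3^k/\sqrt k)}$ | $2^{2^{O(3^k/\sqrt k)}}$ |
| preferred, semi-stable | 4 | $2^{O(4^k/\sqrt k)}$ | $2^{2^{O(4^k/\sqrt k)}}$ |

Polynomial factors are omitted. Since $\mathrm{W}[1]\subseteq\mathrm{W}[2]\subseteq\dots\subseteq\mathrm{W[SAT]}$, our main assumption follows from FPT ≠ W[1].

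**Related work.** Dvořák, Pichler, and Woltran [12] developed dynamic programming (DP) for argumentation, including a $2^{O(4^k)}$ algorithm for skeptical preferred reasoning. Our argument states are essentially those of [12, 16]. Combining the table sizes of [16] with its general projection bound gives $2^{O(b^k)}$ for the first three rows, which is better than the corollary stated there. Our bounds also improve on this, by a factor of $\sqrt k$ in the exponent.

Lampis, Mengel, and Mitsou [23] proved a double-exponential ETH lower bound for skeptical preferred reasoning. Fichte, Hecher, and Pfandler [17] derived the triple-exponential lower bounds of [16] from ETH alone. Decomposition-guided reductions [15] give towers with $O(k)$ on top. To our knowledge, no earlier lower bound determines the base $b$ for the multiply exponential entries of the table. Lower bounds without ETH are studied in [22, 25], and [22] lists FPT ≠ W[1] among the hypotheses that the announced algorithms do not rule out.

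Several of our tools have earlier sources.

- Capelli and Mengel [6] handle projection by a subset construction. Pruning dominated states is the antichain method of automata theory [1, 8]. Counter-witnesses for maximality appear in [12, 21].
- Addressing many objects through a small separator underlies the lower bounds of Marx and Mitsou [24]. Foucaud et al. [18] use Sperner families for this purpose.
- The gadget of Lemma 2 combines constructions of Dunne and Bench-Capon [9] and of Dvořák and Woltran [13].

The main new ingredient is an equality test that compares $\Omega(b^m/\sqrt m)$ addresses through only $m$ arguments. This matches, up to a constant factor, the number of bits needed to describe one of our pruned tables.

## 2 Formal Background

Put $W_b(k):=b^k/\sqrt{k+1}$. For $b\ge3$ we have $W_b(k)<W_b(k+1)\le b\,W_b(k)$. All algorithms are deterministic. Little-$o$ is effective: $f=o(h)$ means that eventually $f\le h/\iota$ for some computable, nondecreasing, unbounded $\iota$. We write $\gamma(n)$ for the cost of multiplying two $n$-bit integers.

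**Complexity Classes.** A complete problem for W[SAT] is to decide whether a Boolean formula has a model with exactly $\kappa$ true variables, with parameter $\kappa$. Clique is complete for W[1] (see [7]). The class $\#\cdot\mathcal C$ consists of the problems of counting polynomially long witnesses whose verification is in $\mathcal C$. A *subtractive reduction* [11] computes in polynomial time two instances with nested witness sets, whose difference has the required cardinality.

**Abstract Argumentation.** A *framework* is a finite digraph $F=(A,R)$. We put $n:=|A|$ and write $\|F\|$ for its size. The *range* $S^+$ of $S\subseteq A$ consists of $S$ and all arguments attacked by $S$. The set $S$ *defends* $v$ if it attacks every attacker of $v$. We call $S$

- *conflict-free* if it contains no attack;
- *admissible* if it is conflict-free and defends all its members;
- *complete* if it is admissible and contains every argument it defends;
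- *stable* if it is conflict-free and $S^+=A$;
- *preferred* if it is an inclusion-maximal admissible set;
- *semi-stable* if it is admissible and has inclusion-maximal range among admissible sets;
- *stage* if it is conflict-free and has inclusion-maximal range among conflict-free sets.

For a semantics $\mathcal S$, we denote the set of extensions by $\mathcal S(F)$, and $b$ is the number given in the table.

A map $\lambda\colon A\to\{0,\frac12,1\}$ is a *complete labeling* if
$$\lambda(v)=1-\max\{\lambda(u)\mid (u,v)\in R\}\qquad\text{for all }v\in A, \tag{1}$$
where $\max\emptyset=0$. We use the following standard facts [5, 10]. The map $\lambda\mapsto\lambda^{-1}(1)$ is a bijection from complete labelings to complete extensions. Stable extensions correspond to the labelings that avoid $\frac12$. Every admissible set is contained in a complete extension. Semi-stable extensions are preferred, and preferred extensions are complete.

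**Problems of Interest.** Given $F$, an argument $a$, and a set $P\subseteq A$, we consider
$$\#\mathsf{Cred}_{\mathcal S}(F,a):=|\{S\in\mathcal S(F)\mid a\in S\}|,$$
$$\#\mathsf{PCred}_{\mathcal S}(F,a,P):=|\{S\cap P\mid S\in\mathcal S(F),\ a\in S\}|.$$
The problem $\mathsf{Skep}_{\mathcal S}$ asks whether $a$ belongs to every extension.

**Tree Decompositions (TDs).** Treewidth and pathwidth refer to the undirected graph underlying $F$. If $F$ has treewidth $k$, a nice TD $(T,\chi)$ of width $k$ with $O((k+1)n)$ nodes can be computed in time $2^{O(k^3)}n$ [4, 7]. Its nodes are leaves, introduce nodes, remove nodes, and join nodes. The bags of the root and the leaves are empty, so every argument is removed at exactly one node.

Let $F_{\le t}$ be the subframework induced by the bags at and below $t$. We use three standard properties.

- If $t$ introduces $v$, all neighbors of $v$ in $F_{\le t}$ lie in $\chi(t)$.
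- If $t$ removes $v$, all neighbors of $v$ in $F$ lie in $F_{\le t}$.
- If $t$ is a join node, the subframeworks of its children share exactly $\chi(t)$, and each attack of $F_{\le t}$ lies in at least one of them.

## 3 Circuits and Classical Counting Complexity

All our reductions read frameworks as three-valued circuits. A *circuit framework* $G$ has three kinds of arguments:

- *inputs* $x$, each with a companion $\bar x$, where $x$ and $\bar x$ attack each other and have no other attackers;
- *constants $\frac12$*, each attacked exactly by itself;
- *gates*, which induce an acyclic subgraph without loops.

By (1), each assignment $\xi$ of values in $\{0,\frac12,1\}$ to the inputs extends to exactly one complete labeling $\lambda_\xi$. Put $E_\xi:=\lambda_\xi^{-1}(1)$.

A gate computes the NOR of its attackers in Kleene's logic, where $\neg p=1-p$, $\vee=\max$, and $\wedge=\min$. An unattacked gate is the constant 1. Hence each connective costs $O(1)$ gates, and we specify gates by formulas.

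Call $\xi$ *total* if it avoids $\frac12$. By induction over the gates, changing inputs from $\frac12$ to Boolean values preserves all Boolean values of $\lambda_\xi$. If $G$ has no constant $\frac12$, its stable extensions are the sets $E_\xi$ with $\xi$ total.

**Lemma 1.** *Let $S$ be admissible in a circuit framework. Let $\xi(x)=1$ for the inputs $x\in S$, and $\xi(x)=0$ for all other inputs. Then $S\subseteq E_\xi$.*

*Proof.* We show that members of $S$ have value 1 and that arguments attacked by $S$ have value 0. For inputs and companions this follows from conflict-freeness. A constant $\frac12$ is neither in $S$ nor attacked by $S$.

Treat the gates in topological order. If a gate is in $S$, all its attackers are attacked by $S$ and have value 0, so it has value 1. If it is attacked by $S$, it has an attacker of value 1, so it has value 0. ∎

Next, we let maximality act as a universal quantifier. Split the inputs of $G$ into sets $V$ and $Y\ne\emptyset$, and write assignments as pairs $(\alpha,\beta)$ accordingly. Let $o$ be a gate that has value 1 only under total assignments. Call a total assignment $\alpha$ to $V$ *rejected* if no $\beta$ gives $o$ the value 1.

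Obtain $G^*$ from $G$ by adding self-attacking arguments $z$ and $v',\bar v'$ for $v\in V$, together with the attacks
$$(o,z),\qquad (z,y),(z,\bar y)\quad(y\in Y),\qquad (v,v'),(\bar v,\bar v')\quad(v\in V).$$
We write $E_{\alpha,1/2}$ when $\beta$ is constantly $\frac12$.

**Lemma 2.**

1. *Under both preferred and semi-stable semantics, the extensions of $G^*$ that omit $o$ are exactly the sets $E_{\alpha,1/2}$ with $\alpha$ rejected.*
2. *If $G$ has no constant $\frac12$, the stage extensions of $G^*$ that omit $o$ are exactly the sets $E_{\alpha,\beta}$ with $\alpha$ rejected and $\beta$ total.*

*Proof.* No new argument belongs to a conflict-free set. For total $\alpha$, let
$$\Pi_\alpha:=\{v'\mid\alpha(v)=1\}\cup\{\bar v'\mid\alpha(v)=0\}.$$
A conflict-free set whose range includes $\Pi_\alpha$ contains $v$ whenever $\alpha(v)=1$, and $\bar v$ whenever $\alpha(v)=0$.

(1) In a complete labeling of $G^*$, the argument $z$ has value 0 if $o$ has value 1, and value $\frac12$ otherwise. In the second case, all $y$ and $\bar y$ have value at most $\frac12$, and therefore exactly $\frac12$ by (1). In both cases the restriction to $G$ is a complete labeling of $G$. Conversely, $\lambda_{\alpha,\beta}$ extends to $G^*$ if it gives $o$ the value 1. So does $\lambda_{\alpha,1/2}$, under which $o$ does not have value 1.

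Thus the complete extensions of $G^*$ are the sets $E_{\alpha,\beta}$ that contain $o$ and the sets $E_{\alpha,1/2}$ with arbitrary $\alpha$.

Suppose $E_{\alpha,1/2}$ is preferred. Then $\alpha$ is total, since otherwise making it total gives a strictly larger complete extension. It is also rejected, since any $E_{\alpha,\beta}$ containing $o$ would be strictly larger. Conversely, if $\alpha$ is rejected, then $E_{\alpha,1/2}$ is the only complete extension whose range includes $\Pi_\alpha$. It is therefore semi-stable, and hence preferred.

(2) Let $A_G$ be the set of arguments of $G$. For total $(\alpha,\beta)$, the range of $E_{\alpha,\beta}$ in $G^*$ is $A_G\cup\Pi_\alpha$, together with $z$ if $o\in E_{\alpha,\beta}$. Conversely, a conflict-free set whose range includes $A_G\cup\Pi_\alpha$ is stable in $G$, so it equals $E_{\alpha,\beta}$ for some total $\beta$.

Every conflict-free set that omits $o$ has its range inside $A_G\cup\Pi_\alpha$ for some total $\alpha$. If it is a stage extension, equality must hold. Finally, the range $A_G\cup\Pi_\alpha$ is maximal exactly when no $E_{\alpha,\beta}$ contains $o$, that is, when $\alpha$ is rejected. ∎

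From now on, our circuits contain the gate
$$\mathit{Total}:=\bigwedge_{x\text{ an input}}(x\vee\neg x)$$
and an isolated gate $d$. The gate $d$ belongs to every preferred, semi-stable, and stage extension.

**Theorem 3.** *Under subtractive reductions, $\#\mathsf{Cred}_{\mathrm{preferred}}$ is $\#\cdot\mathrm{coNP}$-complete and $\#\mathsf{PCred}_{\mathrm{preferred}}$ is $\#\cdot\Sigma_2^{\mathrm P}$-complete.*

*Proof.* Membership holds because preferred extensions can be verified in coNP. Counting the assignments to $X$ that satisfy $\forall Y\,\psi$, respectively $\exists U\,\forall Y\,\psi$, is complete for the two classes under parsimonious reductions [11].

Take $o:=\mathit{Total}\wedge\neg\psi$. In the first case let $V:=X$. In the second let $V:=X\cup U$ and $P:=X\cup\{o\}$. In $G^*$, the witnesses for the query argument $o$ form a subset of those for $d$. By Lemma 2, the remaining witnesses correspond bijectively to the assignments being counted. ∎

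## 4 DP with Ordered Tables

We describe DP algorithms as automata on a fixed nice TD. A *word* is a map $w\colon A\to\Sigma$, where $\Sigma$ has constant size. Words over $\{0,1\}$ are identified with subsets of $A$.

**Schemes.** A *scheme* $\mathbb A$ specifies a finite poset $Q_t$ of *rows* and a set of *transitions* $(\vec q,\sigma,q)$ for each node $t$. Here $\vec q$ contains one row for each child of $t$, and $q\in Q_t$. The letter $\sigma$ lies in $\Sigma$ at remove nodes and is a dummy elsewhere. The scheme also specifies an upward closed set of *accepting* rows at the root.

A *run* on $w$ chooses one row per node, such that the rows at each node and its children form a transition. The node removing $v$ must use the letter $w(v)$. The language $L(\mathbb A)$ consists of the words that have an accepting run. The *size* of $\mathbb A$ is $\max_t|Q_t|$.

A scheme is *unambiguous* if each word has at most one accepting run. It is *monotone* if, for every transition $(\vec q,\sigma,q)$ and all $\vec q\,'\ge\vec q$, there is a transition $(\vec q\,',\sigma,q')$ with $q'\ge q$. Every scheme is monotone for the trivial order, in which distinct rows are incomparable. A *down-set* is a downward closed subset of a poset.

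**Lemma 4.** *Let $\mathbb A$ be monotone, and suppose every $Q_t$ has at most $D$ down-sets. In time $D^{O(1)}$ per node, one can construct unambiguous schemes of size at most $D$ for $L(\mathbb A)$ and for its complement.*

*Proof.* The new rows at $t$ are the down-sets of $Q_t$. They can be enumerated by starting from $\emptyset$ and adding one element at a time. Note that $|Q_t|\le D$.

Given down-sets at the children and a letter $\sigma$, collect all $q$ for which there is a transition $(\vec q,\sigma,q)$ with $\vec q$ drawn from those down-sets. The unique successor row is the downward closure of this collection. Thus every word $w$ has exactly one run.

Let $R_t(w)$ be the set of rows that $\mathbb A$ can reach at $t$ by a partial run on the subtree of $t$. We claim that the new run assigns to $t$ the downward closure of $R_t(w)$. By induction, the assigned row contains $R_t(w)$. Conversely, any tuple $\vec q$ drawn from the children's down-sets lies below a tuple of reachable rows. By monotonicity, each successor of $\vec q$ lies below a member of $R_t(w)$. This proves the claim.

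Since acceptance is upward closed, $w\in L(\mathbb A)$ exactly when the down-set at the root contains an accepting row. Accepting these down-sets, or all the others, gives the two schemes, which we order trivially. ∎

**Lemma 5.** *The words accepted by an unambiguous scheme of size $s$ can be counted in time $s^{O(1)}\gamma(n)$ per node.*

*Proof.* For each row, count the partial runs ending in it, together with the letters they read. This number is a sum over transitions of the product of the children's numbers. The sum over accepting rows is the answer. We may compute modulo the least power of two exceeding $|\Sigma|^n$, so $O(n)$ bits suffice. ∎

We can *relabel* a scheme by partial maps $f_v$ on letters. At the node removing $v$, replace each letter $\sigma$ by $f_v(\sigma)$, and delete the transition if $f_v(\sigma)$ is undefined. This preserves the posets and monotonicity, and replaces the language by its image. In particular, relabeling can impose $a\in S$ and replace $S$ by $S\cap P$. Merely deleting transitions also preserves unambiguity.

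**States.** For $b\in\{3,4\}$ we use the labels $0,1$. For $b=5$ we use $0,\frac12,1$. A labeling $\lambda$ is *consistent* if $\lambda(u)+\lambda(v)\le1$ for every attack $(u,v)$. Relative to a subframework, an argument $v$ receives the *mark*

- $+$ if $\lambda(v)<1$ and $v$ has an attacker $u$ with $\lambda(u)+\lambda(v)=1$;
- $-$ if $b=4$, the first case does not apply, and $v$ attacks an argument labeled 1;
- $\circ$ otherwise.

The *state* of $v$ is its label together with its mark. The states form the following posets, in which states with different labels are incomparable:
$$C_3=\{1;\ 0^\circ<0^+\},\qquad C_4=\{1;\ 0^-<0^\circ<0^+\},\qquad C_5=\{1;\ 0^\circ<0^+;\ \tfrac12^\circ<\tfrac12^+\}.$$

For $b\le4$, the consistent labelings are the characteristic functions of conflict-free sets. The range consists of the arguments in state $1$ or $0^+$. Moreover, a consistent labeling of $F$ has one of the following properties exactly when all its states lie in the corresponding set $\Lambda$. For the last line, this is a restatement of (1).

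| Property | $b$ | $\Lambda$ |
|---|---|---|
| conflict-free | 3 | $C_3$ |
| stable | 3 | $\{1,0^+\}$ |
| admissible | 4 | $\{1,0^\circ,0^+\}$ |
| complete | 5 | $\{1,0^+,\frac12^+\}$ |

Each $\Lambda$ is upward closed.

**Lemma 6.** *Given sets $\Lambda_\sigma\subseteq C_b$ for $\sigma\in\Sigma$, one can construct in time $2^{O(k)}$ per node a scheme with $Q_t=C_b^{\chi(t)}$ and the following property. Its accepting runs on $w$ correspond bijectively to the consistent labelings of $F$ in which each $v$ has a state in $\Lambda_{w(v)}$. If all $\Lambda_\sigma$ are upward closed, the scheme is monotone for the product order.*

*Proof.* Define $\oplus$ on marks by making $\circ$ neutral and $+$ absorbing, and setting $(-)\oplus(-)=(-)$. This operation is associative, commutative, idempotent, and monotone for the order $-<\circ<+$. The mark of $v$ is the $\oplus$-sum, over its incident attacks, of the mark that each attack alone would give it. The transitions are as follows.

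- A leaf produces the empty row.
- An introduce node chooses a label for the new argument and marks it $\circ$. It checks consistency of the attacks in the bag, and adds their contributions to the marks using $\oplus$.
- A join node requires equal labels and combines the marks using $\oplus$.
- A node removing $v$ on letter $\sigma$ requires the state of $v$ to lie in $\Lambda_\sigma$, and deletes that coordinate.

The empty row at the root is accepting.

The bags containing an argument are connected, so a run gives each argument one label. Every attack is checked in some bag. By induction, the row at $t$ lists the states in $F_{\le t}$. Here idempotence makes repeated contributions harmless. In particular, the state tested on removing $v$ is its state in $F$. Conversely, each labeling as in the statement determines exactly one run.

For monotonicity, note that comparable rows have equal labels, that $\oplus$ is monotone, and that the removal tests are upward closed. ∎

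The saving over the plain subset construction comes from the following estimate.

**Lemma 7.** *For $b\in\{3,4,5\}$, the poset $C_b^m$ has $2^{O(W_b(m))}$ down-sets.*

*Proof.* Discard all strict comparisons of $C_b$ except $0^\circ<0^+$. This can only increase the number of down-sets of the product. The resulting product is a disjoint union of Boolean cubes, with $\binom mj(b-2)^{m-j}$ cubes of dimension $j$.

Hansel [20] proved that the cube of dimension $j$ has at most $3^{\binom j{\lfloor j/2\rfloor}}$ down-sets. Also $\binom j{\lfloor j/2\rfloor}\le2^j/\sqrt{j+1}$. Let $J$ be binomially distributed with parameters $m$ and $2/b$. The base-3 logarithm of the number of down-sets is then at most
$$\sum_{j=0}^m\binom mj\frac{(b-2)^{m-j}2^j}{\sqrt{j+1}}
=b^m\,\mathbb E\Big[\frac1{\sqrt{J+1}}\Big]
\le b^m\sqrt{\mathbb E\Big[\frac1{J+1}\Big]}
\le\sqrt{\frac b2}\;W_b(m).$$
The last step uses $\mathbb E[1/(J+1)]=(1-(1-p)^{m+1})/((m+1)p)$ with $p=2/b$. ∎

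## 5 Algorithms for Projected Credulous Counting

Throughout this section, $k$ is the treewidth of $F$. The time to compute the TD is absorbed by the stated bounds.

**Theorem 8.** *For stable, admissible, and complete semantics, $\#\mathsf{PCred}_{\mathcal S}$ can be solved in time $2^{O(W_b(k))}\cdot n\,\gamma(n)$.*

*Proof.* Apply Lemma 6 with $\Lambda_1:=\{1\}$ and $\Lambda_0:=\Lambda\setminus\{1\}$. Both sets are upward closed, so we obtain a monotone scheme for $\mathcal S(F)$. Relabel it to impose $a\in S$ and to project onto $P$. By Lemmas 4 and 7, the resulting language has an unambiguous scheme of size $2^{O(W_b(k+1))}=2^{O(W_b(k))}$. Now apply Lemma 5. ∎

For the remaining semantics, we apply the same pruning to the sets that could refute maximality.

**Theorem 9.** *Let $\mathcal S$ be preferred, semi-stable, or stage semantics.*

1. *$\#\mathsf{Cred}_{\mathcal S}$ and $\mathsf{Skep}_{\mathcal S}$ can be solved in time $2^{O(W_b(k))}\cdot n\,\gamma(n)$.*
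2. *$\#\mathsf{PCred}_{\mathcal S}$ can be solved in time $2^{2^{O(W_b(k))}}\cdot n\,\gamma(n)$.*

*Proof.* The *candidates* are the conflict-free sets for stage semantics, and the admissible sets otherwise. Let $\Lambda$ be the corresponding set of states. For preferred semantics, put $\rho(S):=S$ and $K:=\{1\}$. Otherwise put $\rho(S):=S^+$ and $K:=\{1,0^+\}$. Then $\rho(S)$ consists of the arguments whose state lies in $K$, and the extensions are the candidates with maximal $\rho(S)$.

Lemma 6 with $\Lambda_0:=\Lambda$ and $\Lambda_1:=K$ gives a monotone scheme $\mathbb D$ for
$$\{J\subseteq A\mid J\subseteq\rho(S')\text{ for some candidate }S'\}.$$

To make the inclusion strict, add a Boolean flag to each row. Rows with different flags are incomparable. The flag is 0 at leaves, is copied at introduce nodes, and is combined by disjunction at joins. At a remove node reading $\sigma$, allow any transition of $\mathbb D$ with a letter $\sigma'\ge\sigma$. Set the flag to 1 if $\sigma'>\sigma$, and copy it otherwise. Accept when the flag at the root is 1.

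This scheme is monotone and accepts the proper subsets of members of $L(\mathbb D)$. Adding the flag squares the number of down-sets. Complementing by Lemmas 4 and 7 therefore gives an unambiguous scheme $\mathbb M$ of size $2^{O(W_b(k))}$ for
$$\{J\subseteq A\mid\text{no candidate }S'\text{ satisfies }J\subsetneq\rho(S')\}.$$

Next, apply Lemma 6 over the alphabet $\{0,1\}^2$. Put each state $c\in\Lambda$ into $\Lambda_{(\sigma,\tau)}$, where $\sigma$ indicates whether $c=1$ and $\tau$ indicates whether $c\in K$. This scheme accepts exactly the pairs $(S,\rho(S))$ with $S$ a candidate. It is unambiguous because $S$ determines the labeling.

Run it in parallel with $\mathbb M$, which reads the second component, and accept if both accept. The product is unambiguous, has size $s=2^{O(W_b(k))}$, and accepts
$$\{(S,\rho(S))\mid S\in\mathcal S(F)\}.$$

For (1), count its words by Lemma 5, with and without the restriction $a\in S$. The restricted count is $\#\mathsf{Cred}_{\mathcal S}(F,a)$, and skeptical acceptance holds exactly when the two counts agree.

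For (2), order the product trivially and relabel it to accept the sets $S\cap P$ with $a\in S$. Apply Lemma 4 with $D=2^s$, and then Lemma 5. ∎

## 6 Matching Lower Bounds

We reduce from satisfiability of formulas with $N$ variables. The frameworks will satisfy $W_b(k)=O(N)$ for the double-exponential problems, and $W_b(k)=O(\log N)$ for the triple-exponential ones. A binary encoding of addresses would give only base 2. We therefore need an encoding that uses all $b$ states of an argument.

**A Code for Addresses.** A *symbol* is a pair $(\omega,\tau)$. Its intended effect is to attack an argument with value $\omega$, and to test that the argument has value $\tau$. The entry $\tau=*$ means that there is no test. Define
$$\Gamma_3:=\{(0,1),(0,0),(1,0)\},\qquad\Gamma_4:=\Gamma_3\cup\{(\tfrac12,*)\},\qquad\Gamma_5:=\Gamma_3\cup\{(0,\tfrac12),(\tfrac12,\tfrac12)\}.$$

Two symbols $(\omega,\tau)$ and $(\omega',\tau')$ *fit* if $\tau,\tau'\in\{1-\max(\omega,\omega'),*\}$. The next table defines a *partner* $\tilde q$ for each symbol $q$. It also lists all symbols of the same alphabet that fit this partner.

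| $q$ | $\tilde q$ | Symbols that fit $\tilde q$ |
|---|---|---|
| $(0,1)$ | $(0,1)$ | $(0,1)$ |
| $(0,0)$ | $(1,0)$ | $(0,0)$, $(1,0)$, and $(\frac12,*)$ if $b=4$ |
| $(1,0)$ | $(0,0)$ | $(1,0)$ |
| $(\frac12,*)$ | $(\frac12,*)$ | $(\frac12,*)$, $(1,0)$ |
| $(0,\frac12)$ | $(\frac12,\frac12)$ | $(0,\frac12)$, $(\frac12,\frac12)$ |
| $(\frac12,\frac12)$ | $(0,\frac12)$ | $(\frac12,\frac12)$ |

Partners and fitting extend to tuples coordinatewise.

**Lemma 10.** *For $m\ge1$, one can compute in time $2^{O(m)}$ a set $Z\subseteq\Gamma_b^m$ with $|Z|\ge W_b(m)/7$ such that, for $p,q\in Z$, the tuple $p$ fits $\tilde q$ if and only if $p=q$.*

*Proof.* Let the *weight* of a tuple be the sum of its $\omega$-entries. By the table, every symbol fits its own partner. Any other symbol that fits this partner has a strictly larger $\omega$-entry. Hence every set of tuples of equal weight has the required fitting property.

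The weight of a uniformly random tuple has variance at most $m/4$. By Chebyshev's inequality, at least three quarters of all tuples have weight within $\sqrt m$ of the mean. This interval contains at most $4\sqrt m+1\le5\sqrt m$ multiples of $\frac12$. A largest weight class therefore has at least $3b^m/(20\sqrt m)\ge W_b(m)/7$ members. ∎

**The Construction.** Let $\varphi$ be a constant-free formula in negation normal form with binary connectives. Number its variables $0,\dots,N-1$, where $N\ge2$. Introduce an input $x_\ell$ for each literal occurrence $\ell$, and let $X$ be the set of these inputs. Let $\mathit{Sat}$ be the monotone formula obtained by replacing every occurrence $\ell$ by $x_\ell$.

A total assignment to $X$ has a *clash* if it gives value 1 to a positive and a negative occurrence of the same variable. It is *good* if it satisfies $\mathit{Sat}$ and has no clash. Since $\mathit{Sat}$ is monotone, $\varphi$ is satisfiable exactly when a good assignment exists.

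Each occurrence $\ell$ has one or more *items*. An item has the sign of $\ell$, one of $M$ *addresses*, and an input called its *guard*. We use two variants.

- **Variant I.** Let $M:=N$. The occurrence $\ell$ has one item. Its address is the variable of $\ell$, and its guard is $x_\ell$.
- **Variant II.** Let $r:=\lceil\log_2N\rceil$ and $M:=2r$. Add an input $u_\ell$ for each occurrence, and let $U$ be the set of these inputs. The occurrence $\ell$ has $r$ items, all guarded by $u_\ell$. Let $c$ be the $j$-th bit of its variable number. Its $j$-th item has address $(j,c)$ if $\ell$ is positive, and $(j,1-c)$ if $\ell$ is negative.

Choose the least $m\ge1$ with $W_b(m)\ge7M$. Then $W_b(m)=O(M)$ and $m=O(\log M)$. Assign distinct tuples of $Z$ to the addresses. A positive item receives the tuple of its address, and a negative item receives the partner of that tuple. Write $(\omega_{e,i},\tau_{e,i})$ for the $i$-th symbol received by item $e$.

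For each item $e$, add an input $y_e$ and a gate $s_e:=y_e\wedge\operatorname{guard}(e)$. Let $Y$ be the set of the inputs $y_e$. For $1\le i\le m$, add a single gate $h_i$ that is attacked by the gates $s_e\wedge\omega_{e,i}$ of all items. Thus
$$h_i=\neg\bigvee_e(s_e\wedge\omega_{e,i}).$$

Let $\mathit{One}$ be a Boolean circuit on the gates $s_e$ that tests whether exactly one positive and exactly one negative item have $s_e=1$. Define
$$\mathit{Match}:=\mathit{One}\wedge\bigwedge_{\tau_{e,i}=1}(\neg s_e\vee h_i)\wedge\bigwedge_{\tau_{e,i}=0}(\neg s_e\vee\neg h_i),$$
$$\mathit{Alarm}:=\bigvee_{\tau_{e,i}=1/2}\big(s_e\wedge(h_i\vee\neg h_i)\big).$$

In Variant I, finish with
$$o:=\mathit{Total}\wedge(\neg\mathit{Sat}\vee\mathit{Match}),\qquad g:=o\wedge\mathit{Alarm}.$$
In Variant II, finish with
$$\mathit{Valid}:=\bigwedge_\ell(\neg u_\ell\vee x_\ell)\wedge\Big(\bigvee_{\ell\text{ positive}}u_\ell\Big)\wedge\Big(\bigvee_{\ell\text{ negative}}u_\ell\Big),$$
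$$o:=\mathit{Total}\wedge\mathit{Sat}\wedge(\neg\mathit{Valid}\vee\mathit{Match}).$$

Call the resulting circuit frameworks $G_{\mathrm I}$ and $G_{\mathrm{II}}$. Their gates are acyclic, because the attackers of the $h_i$ depend only on inputs and constants. Form $G_{\mathrm I}^*$ with $V=X$, and $G_{\mathrm{II}}^*$ with $V=X\cup U$. For $b=3$ there is no constant $\frac12$. For $b\le4$ the gate $\mathit{Alarm}$ is constantly 0.

**Lemma 11.** *These four frameworks can be built in polynomial time with treewidth at most $m+O(1)$. If $\varphi$ is in CNF, they can be built with pathwidth at most $m+O(1)$.*

*Proof.* Start with the syntax tree of $\varphi$. Below each leaf $\ell$, attach a path with one node for every pair $(e,i)$, where $e$ is an item of $\ell$ and $1\le i\le m$. Keep the nodes of each item consecutive. We distribute all arguments other than $h_1,\dots,h_m,z$ over the resulting tree.

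Place $x_\ell$ and $u_\ell$, with their companions and primed arguments, at $\ell$. Pass their values along the path by double negations. Place $y_e,\bar y_e,s_e$ at the first node of item $e$, and pass the value of $s_e$ along its segment in the same way. At node $(e,i)$, place $s_e\wedge\omega_{e,i}$ and the term testing $h_i$, using private copies of constants.

Evaluate $\mathit{Sat}$ and the constantly many large conjunctions and disjunctions bottom-up, keeping one partial result for each at every node. Evaluate $\mathit{One}$ likewise, with two counters that distinguish zero, one, and at least two selected items. Place the final gates and $d$ at the root.

Each node holds $O(1)$ arguments. Every attack not incident with $h_1,\dots,h_m,z$ lies within one node or joins adjacent nodes. Let the bag of a node consist of its arguments, those of its parent, and $h_1,\dots,h_m,z$. This is a TD of width $m+O(1)$.

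For a CNF, bracket the conjunction and each clause from left to right. The tree then consists of a path, paths attached to it, and paths attached to those. It has constant pathwidth. In a path decomposition of this tree, replace every node by its arguments and add $h_1,\dots,h_m,z$ to all bags. ∎

**Lemma 12.** *Fix a total assignment to the inputs outside $Y$. The following are equivalent.*

1. *Some total assignment to $Y$ gives $\mathit{Match}=1$ and $\mathit{Alarm}\ne1$.*
2. *Some positive item and some negative item, both with guard 1, have the same address.*

*Proof.* Under a total assignment, all $s_e$ and $\mathit{One}$ are Boolean. By choosing the values of $Y$, we can make any set of items with guard 1 the set of items with $s_e=1$, and no other set.

The condition $\mathit{Match}=1$ requires this set to consist of one positive item $e$ and one negative item $e'$. In that case,
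$$h_i=1-\max(\omega_{e,i},\omega_{e',i}),$$
and all other items contribute neutral terms to $\mathit{Match}$ and $\mathit{Alarm}$.

Now $\mathit{Match}=1$ says that all tests of $e$ and $e'$ for the values 0 and 1 succeed. Since $h_i\vee\neg h_i\ne1$ exactly when $h_i=\frac12$, the condition $\mathit{Alarm}\ne1$ says that all their tests for $\frac12$ succeed. Together, the conditions say that the two tuples fit. By Lemma 10, this means that the addresses agree. ∎

Let $B$ be the number of total assignments to $X$ that are not good. Then $\varphi$ is satisfiable if and only if $B<2^{|X|}$.

**Lemma 13.** *Carry out the construction with the number $b$ belonging to $\mathcal S$.*

1. *For stable, admissible, and complete semantics, and $P:=X\cup\{g\}$,*
$$B=\#\mathsf{PCred}_{\mathcal S}(G_{\mathrm I},o,P)-\#\mathsf{PCred}_{\mathcal S}(G_{\mathrm I},g,P).$$
2. *For preferred, semi-stable, and stage semantics, $\varphi$ is satisfiable if and only if some extension of $G_{\mathrm I}^*$ omits $o$. Equivalently,*
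$$\#\mathsf{Cred}_{\mathcal S}(G_{\mathrm I}^*,d)>\#\mathsf{Cred}_{\mathcal S}(G_{\mathrm I}^*,o).$$
3. *For preferred, semi-stable, and stage semantics, and $P:=X\cup\{o\}$,*
$$B=\#\mathsf{PCred}_{\mathcal S}(G_{\mathrm{II}}^*,d,P)-\#\mathsf{PCred}_{\mathcal S}(G_{\mathrm{II}}^*,o,P).$$

*Proof.* (1) First consider complete extensions, for any $b$. Every extension containing $g$ contains $o$, and every extension containing $o$ comes from a total assignment. Since $g\in P$, the difference counts the total assignments $\alpha$ to $X$ for which some total $\beta$ gives $o=1$ and $\mathit{Alarm}\ne1$.

If $\alpha$ falsifies $\mathit{Sat}$, the all-zero $\beta$ does so. If $\alpha$ satisfies $\mathit{Sat}$, Lemma 12 shows that such a $\beta$ exists exactly when $\alpha$ has a clash. The difference is therefore $B$.

For $b=3$, total assignments give exactly the stable extensions, so both counts are the same under stable semantics. For $b=4$, no complete extension contains $g$, and hence no admissible set does. By Lemma 1, every admissible set containing $o$ has the same projection as some complete extension containing $o$. So both counts are also the same under admissible semantics.

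(2) Here $b\le4$, so $\mathit{Alarm}=0$. By Lemma 12, a total assignment to $X$ is rejected exactly when it satisfies $\mathit{Sat}$ and has no clash. Apply Lemma 2, noting that $b=3$ for stage semantics.

(3) By Lemma 2, the difference counts the total assignments $\alpha$ to $X$ that extend to a rejected assignment to $X\cup U$. If $\alpha$ falsifies $\mathit{Sat}$, every total extension is rejected.

Suppose $\alpha$ satisfies $\mathit{Sat}$. Regard a total assignment to $U$ as a selection of occurrences. The combined assignment is rejected exactly when $\mathit{Valid}=1$ and no total assignment to $Y$ gives $\mathit{Match}=1$.

The first condition says that all selected occurrences are true under $\alpha$, and that both signs are present. For the second, note that a positive and a negative occurrence have items with a common address exactly when their variable numbers differ in some bit. By Lemma 12, the second condition thus says that each selected positive occurrence has the same variable as each selected negative occurrence.

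A selection meeting both conditions exists exactly when $\alpha$ has a clash. The difference is again $B$. ∎

Lemmas 11 and 13 give the lower bounds.

**Theorem 14.** *Let $k$ denote the treewidth of $F$. Unless FPT = W[SAT], the following hold.*

1. *For stable, admissible, and complete semantics, $\#\mathsf{PCred}_{\mathcal S}$ cannot be solved in time $2^{o(W_b(k))}\cdot\|F\|^{O(1)}$.*
2. *For preferred, semi-stable, and stage semantics, neither $\#\mathsf{Cred}_{\mathcal S}$ nor $\mathsf{Skep}_{\mathcal S}$ can be solved in time $2^{o(W_b(k))}\cdot\|F\|^{O(1)}$.*
3. *For preferred, semi-stable, and stage semantics, $\#\mathsf{PCred}_{\mathcal S}$ cannot be solved in time $2^{2^{o(W_b(k))}}\cdot\|F\|^{O(1)}$.*

*Unless FPT = W[1], the same statements hold when $k$ denotes pathwidth.*

*Proof.* By Lemmas 11 and 13, satisfiability of $\varphi$ reduces in polynomial time to at most two instances of treewidth at most $k_0=m+O(1)$. We have $W_b(k_0)=O(M)$. If $f=o(W_b)$, then $\max_{k\le k_0}f(k)=o(M)$, as one sees by treating $k\le k_0/2$ and $k>k_0/2$ separately.

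In cases (1) and (2) we have $M=N$. An algorithm with the stated runtime would decide $\varphi$ in time $2^{o(N)}\|\varphi\|^{O(1)}$. In case (3) we have $M=O(\log N)$, and the time would even be $2^{N^{o(1)}}\|\varphi\|^{O(1)}$.

It remains to apply the binary encoding argument of Abrahamson, Downey, and Fellows [2]. Let $\psi$ be a formula with $\nu$ variables, and let $\kappa\le\nu$ be the required number of true variables. Introduce $\kappa$ blocks of $\lceil\log_2\nu\rceil$ new variables. Require the blocks to name distinct variables of $\psi$, and replace each variable of $\psi$ by the statement that some block names it. This gives a formula of polynomial size with $N=\kappa\lceil\log_2\nu\rceil$ variables. It is satisfiable exactly when $\psi$ has a model with $\kappa$ true variables.

Consider the factor $2^{N/\iota(N)}$ in the runtime. If $\iota(N)\ge\kappa$, it is at most $2\nu$. Otherwise, $N$ is bounded by a computable function of $\kappa$. Hence FPT = W[SAT].

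For pathwidth, start from Clique and let the $\kappa$ blocks name vertices. For each pair of blocks and each pair of bit strings that does not name an edge, add a clause forbidding that combination. This is a CNF of polynomial size. The pathwidth part of Lemma 11 and the same calculation give FPT = W[1]. ∎

The lower bounds in [16] also permit a factor $\|F\|^{o(k)}$. Our reductions cover this form under hypotheses on 3-SAT. In particular, they strengthen those bounds under their original assumptions.

**Corollary 15.** *Let $N$ denote the number of variables of a 3-SAT instance.*

1. *For a problem in Theorem 14(1) or (2), runtime $2^{o(W_b(k))}\|F\|^{O(k)}$ implies that 3-SAT is solvable in time $2^{o(N)}$.*
2. *For the same problems, runtime $2^{O((b-\varepsilon)^k)}\|F\|^{O(k)}$ with $0<\varepsilon<1$ implies that 3-SAT is solvable in time $2^{O(N^{1-\delta})}$ for some $\delta>0$.*
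3. *For a problem in Theorem 14(3), runtime $2^{2^{o(W_b(k))}}\|F\|^{O(k)}$ implies that 3-SAT is solvable in time $2^{N^{o(1)}}$.*

*Proof.* After duplicate clauses are deleted, a 3-CNF has size $N^{O(1)}$. Our instances have $k=O(\log N)$, so $\|F\|^{O(k)}=2^{O(\log^2N)}$. Statements (1) and (3) now follow as in Theorem 14. For (2), use $b^k=O(N\sqrt{\log N})$ and $\log_b(b-\varepsilon)<1$. ∎

## 7 Conclusion and Outlook

We gave faster treewidth algorithms for projected credulous counting under six semantics. Assuming FPT ≠ W[SAT], the optimal top exponent has order $b^k/\sqrt k$, where $b$ is 3, 4, or 5 according to the semantics. The same holds for credulous counting and skeptical reasoning under preferred, semi-stable, and stage semantics. Under this assumption, stable, admissible, and complete semantics require three different runtimes for projected counting, although the three problems are complete for the same classical counting class [16].

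We have not determined the constant in front of $b^k/\sqrt k$. Doing so would require reductions that control the additive constant in the treewidth. It would also be interesting to test whether pruning dominated rows speeds up existing DP solvers for argumentation [14], and to extend the analysis to numerical semantics defined by equations like (1) [19].
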